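\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asum}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{WAIC at Vanishing Temperature and the Existence of an Information Criterion for Maximum Likelihood in Singular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a fixed inverse temperature $\beta$, the Widely Applicable Information Criterion (WAIC) estimates the Bayesian generalization loss of a singular model without asymptotic bias.
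No comparable criterion is available for maximum likelihood, the case $\beta=\infty$.
In this paper, we determine the joint limit law of the generalization loss, the training loss and WAIC when $\beta$ grows with the sample size $n$.
The posterior selects among finitely many nested cones, indexed by directional log canonical thresholds, and the selection changes only at $\beta\asymp\log\log n$ and $\beta\asymp\log n$.
We then prove that, at a realizable distribution, maximum likelihood admits a locally unbiased criterion with a uniformly integrable penalty if and only if the limiting likelihood never has a spurious local maximum.
Whenever such a penalty exists, the WAIC penalty with $\log n\ll\beta\ll n^{1/4}$ is one, and its limit is the least variable possible.
It exists for reduced rank regression.
It exists for no three-layer network with a redundant unit and a nonpolynomial analytic activation function.
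\end{abstract}

\section{Introduction}

A statistical model $p(x|w)$ is singular when different parameters can give the same distribution or when the Fisher information degenerates.
Neural networks, reduced rank regression and mixtures are the standard examples~\cite{W09}.
In such models the penalty of the Akaike Information Criterion (AIC)~\cite{Akaike} need not equal the gap between the generalization and training losses of the maximum likelihood estimator~\cite{Fukumizu,Hagiwara}.

Let $X_1,\dots,X_n$ be independent with density $q$, and let $\varphi$ be a prior on $\cW\subset\R^d$.
Write $\E_X$ for the integral against $q$, and put
\begin{align}
L(w)=-\E_X[\log p(X|w)],\qquad L_n(w)=-\frac1n\sum_{i=1}^n\log p(X_i|w).
\end{align}
Let $w_0$ minimize $L$.
The posterior at inverse temperature $\beta$ is proportional to $e^{-n\beta L_n(w)}\varphi(w)$, with mean $\E_w^\beta$ and variance $\V_w^\beta$.
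The generalization loss, the training loss, the functional variance and WAIC are
\begin{align}
G_n(\beta)&=-\E_X\log\E_w^\beta[p(X|w)],&T_n(\beta)&=-\frac1n\sum_{i=1}^n\log\E_w^\beta[p(X_i|w)],\\
V_n(\beta)&=\sum_{i=1}^n\V_w^\beta[\log p(X_i|w)],&\hat G_n(\beta)&=T_n(\beta)+\frac{\beta V_n(\beta)}n.
\end{align}
For $\beta=\infty$, the posterior means the point mass at any measurably chosen maximum likelihood estimator.

Watanabe proved that WAIC is asymptotically unbiased for each fixed finite $\beta$~\cite{WAIC,EoS}.
He also approximated the free energy by WBIC, which uses $\beta=1/\log n$~\cite{WBIC}.
Hayashi, Kutsuna and Takamuku~\cite{HKT} derived an equation between the means of the two criteria by substituting this $n$-dependent temperature into the fixed-temperature expansions.
Their argument raises the question of what happens when $\beta$ moves with $n$ in the opposite direction.
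That direction leads back to the problem that WAIC avoided by changing the estimator: can AIC be repaired for maximum likelihood in a singular model?

This study answers both questions.
First, we find the limit laws of $G_n(\beta_n)$ and $T_n(\beta_n)$ for $\beta_n\to\infty$, and of WAIC when also $\beta_n=o(n^{1/4})$.
The limits $n\to\infty$ and $\beta\to\infty$ do not commute in general.
WAIC stays unbiased, but a fixed part of its mean may be carried by datasets whose probability tends to zero.
Second, we show that for maximum likelihood this happens exactly when the limiting likelihood can have a spurious local maximum, and that in this case no other criterion removes the defect.

The limit law of the maximum likelihood losses is known~\cite{DCG,Fukumizu,W09}.
Sample-size-dependent tempering of regular models is studied in~\cite{Ray}.
The work closest to our second result concerns Stein's formula~\cite{Stein} for a finite-dimensional Gaussian mean.
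There, Hansen and Sokol~\cite{HS} showed that the divergence of a nonlinear least squares estimator can underestimate its degrees of freedom, and they represented the bias by a singular measure.
Jump contributions of this kind were computed in~\cite{MH,Tib}, and Hansen~\cite{Hansen} proved that Stein's formula remains valid for reduced rank estimators.
Lemma~\ref{lem_convex} below adapts that decomposition.
What we add is the low-temperature theory of singular posteriors, the identification of the limit of the WAIC penalty with the divergence, and a necessary and sufficient condition for any criterion to exist.

Section~\ref{sec_slt} introduces the invariants that we need.
Section~\ref{sec_main} states the main theorem, and Section~\ref{sec_proof} proves it.
Section~\ref{sec_disc} treats examples and limitations, and Section~\ref{sec_conc} concludes.

\section{Singular Learning Theory and Directional Thresholds}\label{sec_slt}

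Put $f(x,w)=\log\{p(x|w_0)/p(x|w)\}$ and $K(w)=\E_X[f(X,w)]$.
The statements of this section hold under Assumption~\ref{as_fc} below.

\begin{defi}[RLCT and Singular Fluctuation~\cite{W09}]
The real log canonical threshold (RLCT) $\lambda$, its multiplicity $m$ and the singular fluctuation $\nu(\beta)$ are given by
\begin{align}
\varphi\{K<\varepsilon\}\asymp\varepsilon^\lambda|\log\varepsilon|^{m-1}\quad(\varepsilon\downarrow0),\qquad
\nu(\beta)=\lim_{n\to\infty}\frac\beta2\E[V_n(\beta)].
\end{align}
\end{defi}

\begin{thm}[Fixed Temperature~\cite{WAIC,W18}]
For fixed $0<\beta<\infty$, both $n\{\E[G_n(\beta)]-L(w_0)\}$ and $n\{\E[\hat G_n(\beta)]-L(w_0)\}$ converge to
\begin{align}\label{eq_g}
g(\beta)=\frac\lambda\beta+\nu(\beta)\Big(1-\frac1\beta\Big).
\end{align}
\end{thm}

The function $g$ is the $\beta$-dependent part of the equation in~\cite{HKT}.
At low temperature we need a separate threshold for each direction in which the model leaves $p(\cdot|w_0)$.
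Let $\cH$ be the space of mean-zero functions in $L^2(q)$.

\begin{defi}[Directional Thresholds]\label{def_dir}
For $K(w)>0$ put $s_w=-f(\cdot,w)/\sqrt{2K(w)}$.
Let $S\subset\cH$ be the set of $L^2(q)$-limit points of $s_w$ as $K(w)\downarrow0$.
The pair $(\lambda(s),m(s))$ of a direction $s\in S$ is defined by
\begin{align}
\varphi\{w:0<K(w)<\varepsilon,\ \|s_w-s\|<\rho\}\asymp\varepsilon^{\lambda(s)}|\log\varepsilon|^{m(s)-1}\quad(\varepsilon\downarrow0)
\end{align}
for every sufficiently small $\rho>0$.
Order pairs by increasing $\lambda$, and then by decreasing $m$.
List the pairs that occur as $(\lambda_1,m_1)=(\lambda,m),\dots,(\lambda_J,m_J)$.
Let $S_j$ be the set of directions whose pair is one of the first $j$.
\end{defi}

Section~\ref{sec_prelim} shows that the pairs exist, that $J$ is finite, and that $S_1\subset\dots\subset S_J=S$ are compact.
The cones over these sets are nested, and the largest, $C=\{rs:r\ge0,\ s\in S\}$, is called the \emph{tangent cone}.

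Fix an orthonormal basis $(e_l)$ of $\cH$ consisting of bounded functions.
Let $\xi=(\xi_l)$ be independent standard normal variables, with joint law $\gamma$, and put
\begin{align}
\xi(s)=\sum_l\xi_l\ip{s}{e_l},\qquad Q_j=\frac12\max_{s\in S_j}\xi(s)_+^2 .
\end{align}

We next state what is required of an information criterion.
For bounded $\eta\in\cH$, let $q_n^\eta\propto q\,e^{\eta/\sqrt n}$.
Write $\E_\eta$ for the expectation over a sample from $q_n^\eta$, and $G_n^\eta$, $L^\eta$ for the losses computed with $q_n^\eta$ in place of $q$.

\begin{defi}[Akaike Penalty]\label{def_pen}
Statistics $B_n$ form an Akaike penalty at $q$ for the inverse temperatures $\beta_n$ if, for every bounded $\eta\in\cH$, they are uniformly integrable under $\E_\eta$ and
\begin{align}
\E_\eta[G_n^\eta(\beta_n)]=\E_\eta[T_n(\beta_n)+B_n/n]+o(1/n).
\end{align}
The statistics may be randomized and may depend on $q$.
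\end{defi}

\begin{rem}
The distributions $q_n^\eta$ cannot be told apart from $q$ with certainty, and they are the ones for which the choice between a model and a larger one is delicate.
Uniform integrability is weaker than bounded variance.
The penalty $d$ of AIC satisfies the definition in a regular realizable model.
The WAIC penalty satisfies it at every fixed $\beta\ge1$ in all the models considered here, by Lemmas~\ref{lem_mom} and~\ref{lem_unb}.
\end{rem}

\section{Main Theorem}\label{sec_main}

We work under the fundamental conditions of~\cite{HKT,WBIC}, with moments of all orders.

\begin{asum}[Fundamental Conditions (FC)]\label{as_fc}
The value $L(w_0)$ is finite, and there is a connected open set $W'\supset\cW$ such that:
\begin{enumerate}
\item $\cW$ is compact, is the closure of its interior, and is defined by finitely many analytic inequalities on $W'$.
\item $\varphi=\varphi_1\varphi_2$, where $\varphi_1$ is analytic on $W'$ and $\varphi_2$ is smooth and positive.
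\item $f(x,w)$ is continuous in $w$, and $w\mapsto f(\cdot,w)$ is analytic from $W'$ to $L^p(q)$ for every finite $p$.
\item $K\not\equiv0$, and $\E_X[f(X,w)^2]\le cK(w)$ for a constant $c$ and all $w\in\cW$ with $K(w)$ small.
\end{enumerate}
\end{asum}

The first part of the main theorem does not assume realizability.

\begin{thm}[Main Theorem I: Learning at Vanishing Temperature]\label{thm_1}
Assume FC.
Let $\beta_n\to\infty$, where $\beta_n=\infty$ is allowed, and suppose that the limits
\begin{align}\label{eq_kappa}
\kappa_j=\lim_{n\to\infty}\frac{(\lambda_j-\lambda)\log n-(m_j-m)\log\log n}{\beta_n}\in[0,\infty]
\end{align}
exist. Define
\begin{align}
\Phi(\xi)=\max_{j}(Q_j-\kappa_j),\qquad Q=Q_{j^*},\qquad D=\sum_l\frac{\partial^2\Phi}{\partial\xi_l^2},
\end{align}
where $j^*$ attains the maximum and the derivatives are pointwise.
Almost surely, $Q$ does not depend on the choice of $j^*$ and $D$ is finite. Moreover:
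\begin{enumerate}[(i)]
\item In distribution and with all moments,
\begin{align}
\big(n\{G_n(\beta_n)-L(w_0)\},\ n\{T_n(\beta_n)-L_n(w_0)\}\big)\to(Q,-Q).
\end{align}
\item If $\beta_n=o(n^{1/4})$, then $\E[\beta_nV_n(\beta_n)]\to2\E[Q]$, so WAIC is unbiased up to $o(1/n)$.
\item If $\beta_n=o(n^{1/4})$, then $\beta_nV_n(\beta_n)\to D$ in distribution, jointly with (i). The deficit
\begin{align}
\Delta=2\E[Q]-\E[D]
\end{align}
is nonnegative.
\end{enumerate}
\end{thm}

The limits~\eqref{eq_kappa} always exist along a subsequence, and the theorem holds along subsequences.
The following list of regimes is therefore complete.
\begin{center}
\begin{tabular}{l|l}
Inverse temperature&Selected index $j^*$\\\hline
$1\ll\beta_n\ll\log\log n$&$1$\\
$\beta_n\sim c\log\log n$&maximizes $Q_j+m_j/c$ subject to $\lambda_j=\lambda$\\
$\log\log n\ll\beta_n\ll\log n$&the largest $j$ with $\lambda_j=\lambda$\\
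$\beta_n\sim c\log n$&maximizes $Q_j-\lambda_j/c$\\
$\log n\ll\beta_n\le\infty$&$J$, as for maximum likelihood
\end{tabular}
\end{center}

The second part uses one consequence of realizability, the usual information identity.

\begin{asum}[Realizability Condition (RC)]
$\E_X[f(X,w)^2]/(2K(w))\to1$ as $K(w)\downarrow0$.
\end{asum}

Under RC every $s\in S$ has norm one.
The limiting log likelihood is then $h\mapsto y(h)-\|h\|^2/2$ on $C$, and for $y\in\cH$ maximizing it means minimizing $\|y-h\|$.

\begin{thm}[Main Theorem II: A Criterion for Maximum Likelihood]\label{thm_2}
Assume FC and RC, and take all $\kappa_j=0$. The following are equivalent.
\begin{enumerate}[(a)]
\item The maximum likelihood estimator has an Akaike penalty at $q$.
\item Whenever $\log n\ll\beta_n\ll n^{1/4}$, the statistic $\beta_nV_n(\beta_n)$ is an Akaike penalty at $q$ for the maximum likelihood estimator.
\item $\Delta=0$.
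\item For every $y\in\cH$, every local minimizer of $h\mapsto\|y-h\|$ on $C$ is a global minimizer.
\end{enumerate}
In this case, every subsequential limit $B$ in distribution under $q$ of an Akaike penalty can be coupled with $\xi$ so that $\E[B|\xi]=D$.
In particular $\V[B]\ge\V[D]$.
\end{thm}

\begin{cor}\label{cor}
Assume FC and RC, and consider Akaike penalties for maximum likelihood.
\begin{enumerate}[(i)]
\item If one exists, then $C$ spans a space of dimension at most $d(d+3)/2$.
\item A uniformly bounded one exists if and only if $C$ is convex.
\item A nonrandom one exists if and only if $C$ is a linear space.
\end{enumerate}
\end{cor}

\section{Proof of the Main Theorem}\label{sec_proof}

\subsection{Preliminaries}\label{sec_prelim}

We start from resolution of singularities and Watanabe's standard form.

\begin{thm}[\cite{W09,W18}]
Under FC there are a compact analytic manifold with corners $U$, an analytic surjection $U\to\cW$, and a measure $\pi$ on $U$ whose image is the prior, with the following properties.
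Each point of $U_0=\{K=0\}\subset U$ is the origin of a chart $[0,\delta)^{d'}\times(-\delta,\delta)^{d-d'}$ in which
\begin{align}\label{eq_chart}
\sqrt{2K}=\prod_{i\le d'}u_i^{k_i},\qquad d\pi=b(u)\prod_{i\le d'}u_i^{\alpha_i}\,du .
\end{align}
Here $k_i,\alpha_i$ are nonnegative integers, $k_1>0$, and $b$ is smooth and positive.
The function $-f/\sqrt{2K}$ extends to an analytic map $s:U\to L^p(q)$ for every finite $p$.
\end{thm}

The manifold $U$ is the usual resolution cut open along its normal crossing divisor.
If necessary, the boundary coordinates are replaced by their square roots to make the $k_i$ integers.
By a face we mean a connected open face of $U$.

For $u\in U_0$, let $\lambda(u)=\min_i(\alpha_i+1)/(2k_i)$ in a chart centered at $u$, and let $m(u)$ count the minimizing indices.
Every small coordinate box $O$ about $u$ satisfies~\cite{W09}
\begin{align}\label{eq_vol}
\pi(O\cap\{K<\varepsilon\})\sim c_O\,\varepsilon^{\lambda(u)}|\log\varepsilon|^{m(u)-1},\qquad c_O>0.
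\end{align}
The pair $(\lambda(u),m(u))$ is constant on each of the finitely many faces that make up $U_0$, and it is lower semicontinuous for our order.
By compactness, $S=s(U_0)$, and the pair of a direction is the first pair attained on its fiber in $U_0$.
This justifies Definition~\ref{def_dir} and shows that each $S_j$ is compact.

Put
\begin{align}
r=\sqrt{2nK},\qquad h=r\,s(u)=-\sqrt n\,f,\qquad \xi_n(v)=\frac1{\sqrt n}\sum_{i=1}^n\{v(X_i)-\E_Xv\}.
\end{align}
We abbreviate $\xi_n(s(u))$ and $\xi(s(u))$ to $\xi_n(u)$ and $\xi(u)$, and we identify $y\in\cH$ with the function $u\mapsto\ip{s(u)}y$. Then
\begin{align}
n\{L_n(w_0)-L_n(w)\}=H_{\xi_n}(u,r),\qquad\text{where } H_y(u,r)=r\,y(u)-r^2/2 .
\end{align}

In each of finitely many charts, $s$ extends holomorphically to a polydisc.
Cauchy's estimates, Rosenthal's inequality and the central limit theorem in the Bergman space of the polydisc give the following standard facts.
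\begin{itemize}
\item The envelope $M(x)=\sup_u|s(u)(x)|$ has all moments.
The variables $\Xi_n=1+\sup_u|\xi_n(u)|$ and $\sup_{u,u'}|\xi_n(s(u)s(u'))|$ are bounded in every $L^p$.
\item The series for $\xi(u)$ converges in $C^2(U)$, almost surely and in mean square, and its sum is analytic.
Every $y\in\cH$ lies in the support of its law.
\item $\xi_n\to\xi$ in distribution in $C^2(U)$, jointly with $\xi_n(v)\to\xi(v)$ for countably many $v\in\cH$.
\end{itemize}
The likelihood ratio of a sample from $q_n^\eta$ is $\exp\{\xi_n(\eta)-\|\eta\|^2/2+o(1)\}$, with a nonrandom $o(1)$.
It is bounded in every $L^p$, so moment bounds of all orders under $q$ pass to $q_n^\eta$.
We denote its limit by $\Lambda_\eta=\exp\{\xi(\eta)-\|\eta\|^2/2\}$.

\begin{lem}\label{lem_mom}
Let $1\le\beta\le\infty$, $\Xi\ge1$ and $\sup|y|\le\Xi$.
Under the probability measure proportional to $e^{\beta H_y}\pi$, the variable $r$ has sub-Gaussian norm at most $c\,\Xi$, where $c$ does not depend on $n$, $\beta$ or $y$.
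Consequently, with $v_n=\E_w^\beta\|h-\E_w^\beta h\|^2$,
\begin{align}
n\{G_n^\eta(\beta)-L^\eta(w_0)\}&=\E_w^\beta[r^2/2-\ip h\eta]-v_n/2+O(n^{-1/2}),\label{eq_G}\\
n\{T_n(\beta)-L_n(w_0)\}&=-\E_w^\beta[H_{\xi_n}]-v_n/2+O(n^{-1/2}),\label{eq_T}\\
V_n(\beta)&=v_n+O(n^{-1/2}).\label{eq_V}
\end{align}
The error bounds hold in every $L^p$, uniformly in $\beta$.
\end{lem}

\begin{proof}
For $\beta=\infty$, a maximizer has $H_y\ge0$ and hence $r\le2\Xi$.
Let $\beta$ be finite.
By~\eqref{eq_vol}, $\pi\{r\le R\}\le cR^{2\lambda}\pi\{r\le1\}$ for $R\ge1$.
The normalizing constant is at least $e^{-2\beta\Xi}\pi\{r\le1\}$.
For $r\ge4\Xi$ we have $H_y+2\Xi\le-r^2/8$.
Thus $\{R\le r\le R+1\}$ has probability at most $c(R+1)^{2\lambda}e^{-R^2/8}$ when $R\ge4\Xi$.
This proves the first assertion.

A variable $Y$ of sub-Gaussian norm $\rho$ satisfies
\[
|\log\E e^{-Y}+\E Y-\V Y/2|\le c\rho^3 .
\]
For $\rho\le1$ this is Taylor's formula, and for $\rho\ge1$ each term is $O(\rho^2)$.
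Apply it under the posterior to $Y=f(x,w)$, for which $\rho\le c\,\Xi_nM(x)/\sqrt n$.
Since $q_n^\eta=q\{1+\eta/\sqrt n+O(1/n)\}$, we have
\begin{align}\label{eq_Keta}
n\int f(x,w)\,q_n^\eta(x)\,dx=r^2/2-\ip h\eta+O(r/\sqrt n),
\end{align}
and \eqref{eq_G} follows.
Next, $|V_n-v_n|\le2n^{-1/2}\,\E_w^\beta[r^2]\sup_{u,u'}|\xi_n(s(u)s(u'))|$, which gives~\eqref{eq_V}.
Summing the cumulant bound over $x=X_i$ then gives~\eqref{eq_T}.
\end{proof}

The next proof is the leave-one-out expansion of~\cite{WAIC}, with the dependence on $\beta$ made explicit.

\begin{lem}\label{lem_unb}
For $1\le\beta<\infty$, $\ \E_\eta[n\{G_n^\eta(\beta)-T_n(\beta)\}]=\E_\eta[\beta V_n(\beta)]+O(\beta^2/\sqrt n)$.
\end{lem}

\begin{proof}
Let $X_0\sim q_n^\eta$ be independent of the sample, and put $f_i=f(X_i,w)$.
For $0\le t\le1$, let $\E^{(t)}$ denote the posterior in which $p(X_1|w)$ has exponent $t\beta$.
Lemma~\ref{lem_mom} applies to it with $\Xi=\Xi_n+M(X_1)$.
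Hence the third joint cumulants of $f_0,f_1$ are $O(n^{-3/2})$ in $L^1$, uniformly in $t$.
Differentiating a cumulant in $t$ inserts the additional argument $-\beta f_1$. Therefore, for $i=0,1$,
\begin{align*}
\E^{(1)}[f_i]&=\E^{(0)}[f_i]-\beta\,\mathrm{Cov}^{(0)}(f_i,f_1)+O(\beta^2n^{-3/2}),\\
\V^{(1)}[f_1]&=\V^{(0)}[f_1]+O(\beta n^{-3/2}).
\end{align*}
The posterior at $t=0$ is independent of $(X_0,X_1)$.
So $\E^{(0)}[f_0]$ and $\E^{(0)}[f_1]$ have the same mean.
The mean of $\mathrm{Cov}^{(0)}(f_0,f_1)$ is that of $\V^{(0)}[\int fq_n^\eta]$, which is $O(n^{-2})$ by~\eqref{eq_Keta}.
It follows that
\[
n\,\E_\eta\E^{(1)}[f_0-f_1]=\E_\eta[\beta V_n]+O(\beta^2/\sqrt n).
\]
By~\eqref{eq_G}, \eqref{eq_T} and~\eqref{eq_Keta}, the left side is $\E_\eta[n(G_n^\eta-T_n)]+O(n^{-1/2})$.
\end{proof}

Now let $\beta_n$ be as in Theorem~\ref{thm_1}.
Passing to a subsequence, we may assume that the limit~\eqref{eq_kappa} exists for the pair of every $u\in U_0$. Call it $\kappa(u)$.
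This function is lower semicontinuous and constant on faces.
For continuous $y$ put
\begin{align}
\Phi(y)=\max_{u\in U_0,\ r\ge0}\{H_y(u,r)-\kappa(u)\},
\end{align}
and let $\cM(y)$ be the compact set of maximizers.
At $y=\xi$ this agrees with the function $\Phi$ of Theorem~\ref{thm_1}, which does not depend on the subsequence.

The function $\Phi(\xi)$ is convex in each coordinate.
Define a nonnegative measure $\sigma_l$ as follows.
The coordinates other than $\xi_l$ are independent standard normal.
Given them, the measure in $\xi_l$ is the standard normal density times the distributional second derivative of $\Phi$.
Put $\sigma=\sum_l\sigma_l$.

\begin{lem}\label{lem_convex}
Almost surely, $h=r\,s(u)$ takes a single value $\hat h$ on $\cM(\xi)$, and $r^2/2=H_\xi=Q$ there.
For $\eta\in\cH$,
\begin{align}\label{eq_stein}
\Omega(\eta):=\E\big[\Lambda_\eta\{2Q-\ip{\hat h}\eta\}\big]=\int\Lambda_\eta\,d\sigma .
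\end{align}
Moreover $\sigma=D\gamma+\sigma^\perp$, where $\sigma^\perp\ge0$ is singular to $\gamma$ and has total mass $\Delta$.
Finally, $\Delta>0$ if and only if, for some $l$, the function $t\mapsto\Phi(\xi+te_l)$ has a kink with positive probability.
\end{lem}

\begin{proof}
The one-sided derivatives of $t\mapsto\Phi(\xi+te_l)$ are the extreme values of $\ip h{e_l}$ on $\cM(\xi+te_l)$.
They agree for all but countably many $t$.
By Fubini's theorem, almost surely $\ip h{e_l}=\partial_l\Phi$ on $\cM(\xi)$ for every $l$, and this determines $\hat h$.
A maximizer has $r=\xi(u)_+$. Hence
\[
r^2=r\,\xi(u)=\sum_l\xi_l\ip{\hat h}{e_l}
\]
is also single-valued.
Each maximizing index $j^*$ provides a point of $\cM(\xi)$ with $r^2/2=Q_{j^*}$, which proves the first assertion.

One-dimensional integration by parts gives
\[
\int\Lambda_\eta\,d\sigma_l=\E\big[\Lambda_\eta\,(\xi_l-\ip\eta{e_l})\,\partial_l\Phi\big].
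\]
We sum over $l$ to obtain~\eqref{eq_stein}.
The sum may be passed through the expectation because $r\le\sup|\xi|$ on $\cM(\xi)$ and the series for $\xi$ converges uniformly in mean square.
In particular, $\sigma$ has total mass $2\E[Q]<\infty$.

Since $\xi(u)$ is analytic and $U$ is compact, $t\mapsto\Phi(\xi+te_l)$ is subanalytic.
It is therefore analytic off a locally finite set~\cite{BM}.
Its distributional second derivative is the pointwise one plus atoms at the kinks.
The atoms form $\sigma^\perp$, which is carried by the $\gamma$-null set where some $\partial_l\Phi$ fails to exist.
\end{proof}

In the next two lemmas the functions $y_n$ are nonrandom.
We write $\E^{n}$ and $\V^{n}$ for the mean and variance under the probability measure proportional to $e^{\beta_nH_{y_n}}\pi$.

\begin{lem}\label{lem_conc}
If $y_n\to y$ in $C(U)$, then $(u,r)$ lies in any given neighborhood of $\cM(y)$ with probability tending to one.
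\end{lem}

\begin{proof}
Let $\pi_n$ be the image of $\pi$ under $u\mapsto(u,r)$, divided by $n^{-\lambda}(\log n)^{m-1}$.
By~\eqref{eq_vol}, every small box $O$ about a point $(u,r)\in U_0\times[0,\infty)$ satisfies
\[
\beta_n^{-1}\log\pi_n(O)\to-\kappa(u).
\]
A small box about a point with $u\notin U_0$ has mass zero for large $n$, and we put $\kappa(u)=\infty$ there.

By Lemma~\ref{lem_mom} it suffices to consider $r\le R$ for fixed $R$.
Outside an open neighborhood of $\cM(y)$, the upper semicontinuous function $H_y-\kappa$ is at most $\Phi(y)-3\varepsilon$ for some $\varepsilon>0$.
Cover this compact set by finitely many boxes on which $H_y$ varies by less than $\varepsilon$.
Their total weight is at most $\exp[\beta_n\{\Phi(y)-2\varepsilon+o(1)\}]$.
A box about a maximizer has weight at least $\exp[\beta_n\{\Phi(y)-\varepsilon+o(1)\}]$, so the ratio tends to zero.

For $\beta_n=\infty$, the graphs $\{r=\sqrt{2nK}\}$ converge locally to $U_0\times[0,\infty)$ by~\eqref{eq_chart}.
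The maximizers are bounded, so they accumulate only in $\cM(y)$.
\end{proof}

Concentration does not determine $\beta_nV_n$, because $\cM(\xi)$ may be a singular set on which Laplace's approximation fails.
We bound the variance from below by a localized Bogoliubov inequality (compare~\cite{Mermin}).
The matching upper bound will come from Lemma~\ref{lem_unb}.

\begin{lem}\label{lem_var}
Let $\beta_n$ be finite. For almost every $\xi$, every $l$ and every sequence $y_n\to\xi$ in $C^2(U)$,
\begin{align}
\liminf_{n\to\infty}\beta_n\V^{n}[\ip h{e_l}]\ge\partial_l^2\Phi(\xi).
\end{align}
\end{lem}

\begin{proof}
Fix the coordinates other than $\xi_l$, and let $\xi^t$ be the process with $\xi_l=t$.
Put $\phi(t)=\Phi(\xi^t)$ and $A(u,r)=r\ip{s(u)}{e_l}$.
The set $\{(t,z):z\in\cM(\xi^t)\}$ is subanalytic.
It is therefore a countable union of analytic manifolds, each lying over one face of $U$~\cite{BM}.

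By Sard's theorem, almost every $t$ is a regular value of the projection to the $t$-axis on all these manifolds.
For almost every $t$ it is also true that $\phi$ is analytic near $t$, and that $\phi'(t)=0$ implies $\phi''(t)=0$.
Fix such a $t$.
We may assume $\phi'(t)\ne0$, so that $r>0$ on $\cM=\cM(\xi^t)$.

\emph{Step 1: a vector field at each maximizer.}
Let $z=(u^*,r^*)\in\cM$.
By regularity there is an analytic curve $z(\tau)\in\cM(\xi^\tau)$ with $z(t)=z$ that stays over the face of $u^*$.
Along this curve,
\begin{align}\label{eq_curve}
A(z(\tau))=\phi'(\tau),\qquad H_{\xi^t}(z(\tau))=\phi(\tau)+\kappa(u^*)+(t-\tau)\phi'(\tau).
\end{align}
Let $(\dot u,\dot r)$ be its velocity at $t$.
In the chart~\eqref{eq_chart} centered at $u^*$, define
\[
Z=\sum_{i>d'}\dot u_i\frac\partial{\partial u_i}+\frac{\dot r}{r^*}\Big(\frac{u_1}{k_1}\frac\partial{\partial u_1}+r\frac\partial{\partial r}\Big).
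\]
This field is tangent to every face, and to the graph $r=\sqrt{2nK}$ for every $n$.
Its component on $U$ does not depend on $n$ and has bounded divergence with respect to $\pi$.

Every point of $\cM$ is a critical point of $H_{\xi^t}$ on the product of its face with $(0,\infty)$.
Hence $ZH_{\xi^t}=0$ at all points of $\cM$ in the chart.
At $z$ the field equals the velocity of the curve, so~\eqref{eq_curve} gives
\[
ZA(z)=\phi''(t),\qquad ZZH_{\xi^t}(z)=-\phi''(t).
\]
Given $\varepsilon>0$, we thus have $2ZA+ZZH_{\xi^t}>\phi''(t)-\varepsilon$ in a neighborhood of $z$.

\emph{Step 2: integration by parts.}
Let $\chi\ge0$ be smooth with compact support in this neighborhood.
Put $H=H_{y_n}$, $\bar A=\E^{n}[A]$ and $\psi=2(A-\bar A)+ZH$.
Expanding $(A-\bar A+ZH)^2\ge0$ gives $(A-\bar A)^2\ge-\psi\,ZH$.
Since $Z$ is tangent to the boundary of $U$, integration by parts yields
\[
\beta_n\E^{n}[\chi(A-\bar A)^2]\ge-\beta_n\E^{n}[\chi\psi\,ZH]
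=\E^{n}[\chi\,Z\psi]+\E^{n}[\psi\,(Z\chi+\chi\operatorname{div}Z)].
\]
By Lemmas~\ref{lem_mom} and~\ref{lem_conc}, $\bar A\to\phi'(t)$.
So $\psi$ converges uniformly on the support of $\chi$ to a continuous function that vanishes on $\cM$, and the last term tends to zero.
For large $n$ we also have $Z\psi=2ZA+ZZH\ge\phi''(t)-2\varepsilon$ on that support.

Cover $\cM$ by finitely many such neighborhoods.
Choose cutoffs whose sum is at most one and equals one near $\cM$.
Adding the inequalities gives $\liminf\beta_n\V^{n}[A]\ge\phi''(t)-2\varepsilon$.
Let $\varepsilon\downarrow0$ and apply Fubini's theorem.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm_1}]
By Skorokhod's theorem we may assume that, almost surely, $\xi_n\to\xi$ in $C^2(U)$ and $\xi_n(e_l)\to\xi_l$ for every $l$.
Lemmas~\ref{lem_mom}, \ref{lem_convex} and~\ref{lem_conc} give
\[
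\E_w^{\beta_n}[r^2/2]\to Q,\qquad\E_w^{\beta_n}[H_{\xi_n}]\to Q,\qquad\E_w^{\beta_n}[h]\to\hat h,\qquad v_n\to0 .
\]
All these quantities are bounded in every $L^p$.
So (i) follows from~\eqref{eq_G} and~\eqref{eq_T}.
After multiplication by the likelihood ratio, the same equations give
\begin{align}\label{eq_opt}
\E_\eta[n\{G_n^\eta(\beta_n)-T_n(\beta_n)\}]\to\Omega(\eta).
\end{align}
If $\beta_n=o(n^{1/4})$, Lemma~\ref{lem_unb} then yields
\begin{align}\label{eq_pen}
\E_\eta[\beta_nV_n(\beta_n)]\to\Omega(\eta)=\int\Lambda_\eta\,d\sigma .
\end{align}
The case $\eta=0$ is (ii).

For (iii), equation~\eqref{eq_V} lets us replace $\beta_nV_n$ by $W_n=\beta_nv_n$, which is a function of $\xi_n$.
Bessel's inequality and Lemma~\ref{lem_var} give $\liminf W_n\ge D$ almost surely.
Since $\E[D]\le2\E[Q]$, it follows that $\min(W_n,D)\to D$ in $L^1$.

Apply~\eqref{eq_pen} to all finite linear combinations $\eta$ of the $e_l$.
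By the continuity theorem for Laplace transforms, $\E[W_n\Psi(\xi_n)]\to\int\Psi\,d\sigma$ for every bounded continuous function $\Psi$ of finitely many coordinates.
Subtracting the contribution of $\min(W_n,D)$, we obtain
\[
\E[(W_n-D)_+\Psi(\xi_n)]\to\int\Psi\,d\sigma^\perp .
\]
For $0\le\Psi\le1$ this implies
\[
\limsup_{n\to\infty}\E[\min\{(W_n-D)_+,1\}]\le\int\Psi\,d\sigma^\perp+\int(1-\Psi)\,d\gamma .
\]
The two measures are mutually singular, so the right side can be made arbitrarily small.
Hence $W_n\to D$ in probability.
\end{proof}

The proof also shows that $\Delta$ does not depend on the basis $(e_l)$.
When all $\kappa_j=0$, this is seen by taking $\beta_n=(\log n)^2$.

\begin{proof}[Proof of Theorem~\ref{thm_2}]
The function $\Phi$ is the same for maximum likelihood and for the sequences in (b).
Under RC, all maximizers $h$ for a given $y$ have the same norm $\sqrt{2\Phi(y)}$.

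\emph{(c) implies (b).}
Here $\sigma=D\gamma$.
By Theorem~\ref{thm_1} and Le Cam's third lemma~\cite{vdV}, the law of $\beta_nV_n$ under $q_n^\eta$ converges to that of $D$ under $\Lambda_\eta\gamma$.
By~\eqref{eq_pen}, the means converge to the mean of this limit.
The variables are nonnegative, so they are uniformly integrable.
Unbiasedness follows from~\eqref{eq_pen} and from~\eqref{eq_opt} with $\beta_n=\infty$.

\emph{(b) implies (a).} This is immediate.

\emph{(a) implies (c).}
We pass to the limit experiment, as in the impossibility arguments of~\cite{HP}.
Along a subsequence, $(B_n,(\xi_n(e_l))_l)$ converges in distribution under $q$ to some $(B,\xi)$.
Let $\eta$ be a finite linear combination of the $e_l$.
Le Cam's third lemma, uniform integrability and~\eqref{eq_opt} give
\[
\E[|B|\Lambda_\eta]<\infty,\qquad\E[B\Lambda_\eta]=\int\Lambda_\eta\,d\sigma .
\]
By uniqueness of Laplace transforms, $\E[B|\xi]\gamma$ and $\sigma$ have the same finite-dimensional marginals, so they are equal.
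Hence $\sigma^\perp=0$ and $\E[B|\xi]=D$.
This also proves the last assertion of the theorem.

\emph{(c) implies (d).}
Suppose that $h_1$ is a local but not global minimizer for $y$.
Put $y_\theta=h_1+\theta(y-h_1)$. Then
\[
\|y_\theta-h\|^2-\|y_\theta-h_1\|^2=\theta\big(\|y-h\|^2-\|y-h_1\|^2\big)+(1-\theta)\|h-h_1\|^2 .
\]
For $0\le\theta<1$ this is positive for all $h\ne h_1$ in a fixed open neighborhood of $h_1$ in $C$.
Its minimum over the rest of $C$ is continuous in $\theta$, positive at $0$ and negative at $1$.
So for some $y^*=y_\theta$, the nearest points of $C$ are $h_1$ and a nonempty compact set $N$ that does not contain $h_1$.

These points have equal norms, so $\|h_1\|^2>\max_{h\in N}\ip h{h_1}$.
We can therefore choose the basis and a number $a$ such that
\[
\ip{h_1}{e_1}>a>\max_{h\in N}\ip h{e_1}.
\]
By compactness there is $\delta>0$ such that, for functions uniformly within $2\delta$ of $y^*$ on $U_0$, no maximizer has $\ip h{e_1}=a$.
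By convexity,
\[
\Phi(y^*+\delta e_1)-\Phi(y^*)>a\delta>\Phi(y^*)-\Phi(y^*-\delta e_1).
\]
Since $y^*$ is in the support of $\xi$, with positive probability $\xi$ is within $\delta$ of $y^*$ and satisfies the same strict inequalities.
On that event, $t\mapsto\Phi(\xi+te_1)$ has slopes on both sides of $a$ in $[-\delta,\delta]$ but never has derivative $a$.
It has a kink, and $\Delta>0$ by Lemma~\ref{lem_convex}.

\emph{(d) implies (c).}
Suppose that $\Delta>0$, and take $l$ as in Lemma~\ref{lem_convex}.
For a convex function on $\R^k$, the points where the subdifferential has dimension at least two form a set of Hausdorff dimension at most $k-2$~\cite{AK}.
Almost every line parallel to a given axis misses this set.
Apply this to $\Phi$ as a function of the first $k$ coordinates, for each $k\ge l$.
The first $k$ coordinates of any maximizer $h$ form a subgradient.
So, almost surely, at every point of the line $\xi+\R e_l$ the maximizers $h$ are collinear.
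They also lie on a sphere.
At a kink $y$ there are therefore exactly two of them, $h_1\ne h_2$.

Let $O$ be the closed ball about $h_1$ of radius $\|h_2-h_1\|/3$.
Consider on $C$ the function
\[
y(h)+\varepsilon\ip{h_2-h_1}h-\|h\|^2/2 .
\]
For small $\varepsilon>0$, its maximum on the compact set $C\cap O$ exceeds its maximum on $C\cap\partial O$ and is less than its value at $h_2$.
The series for $y$ converges uniformly on bounded subsets of $C$.
Both strict inequalities therefore survive when $y$ is replaced by a long partial sum, which belongs to $\cH$.
This produces a local minimizer of the distance that is not global, and (d) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Condition (d) is a form of Banchoff's spherical two-piece property~\cite{Banchoff}, and we adapt Kuiper's osculating space argument~\cite{Kuiper}.

The image of an analytic manifold of dimension at most $d$ under an analytic map into $\cH$ is a countable union of compact sets, each contained in an embedded smooth manifold of dimension at most $d$.
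Indeed, on each component the constant rank theorem applies off the zero set of a nonzero Gram determinant.
That zero set is a countable union of analytic manifolds of lower dimension, and we use induction.

Apply this to $(u,r)\mapsto r\,s(u)$ on the faces of $U_0$.
The cone $C$ is closed, so by Baire's theorem one of the compact pieces contains a neighborhood in $C$ of some point $h_1$.
Parametrize the corresponding manifold by an immersion $\psi$ with $\psi(0)=h_1$.
Let $E$ be the span of the first and second derivatives of $\psi$ at $0$, so that $\dim E\le d(d+3)/2$.
For $e\perp E$,
\[
\|h_1+e-\psi(z)\|^2=\|e\|^2+\|\psi(z)-h_1\|^2+o(|z|^2).
\]
Thus $h_1$ is a local minimizer for $y=h_1+e$, and it is global by (d).
This means that $2\ip e{h-h_1}\le\|h-h_1\|^2$ for all $h\in C$ and all $e\perp E$.
Scaling $e$ gives $C\subset h_1+E$, and $0\in C$ gives $C\subset E$.

(ii), (iii) Let $E$ now be the span of $C$.
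Suppose that a uniformly bounded penalty exists, with limit $B$.
By (i), $E$ is finite-dimensional, and $\Phi$ is a convex function of the component $\xi_E$.
The identity $\Omega(\eta)=\E[B\Lambda_\eta]$ extends by continuity to all $\eta\in E$.
Integration by parts in $E$ then identifies the distributional Laplacian of $\Phi$ with $\E[B|\xi_E]$.
This function is bounded, so the Hessian of $\Phi$ is bounded and $\Phi$ is differentiable.
Nearest points in $C$ are therefore unique, and $C$ is convex by Motzkin's theorem.
If $B$ is constant, Liouville's theorem shows that $\Phi$ is a quadratic form.
Then $C$, the range of $\nabla\Phi$, is linear.

Conversely, a convex $C$ satisfies (d), so $\dim E<\infty$.
Its nearest point map is $1$-Lipschitz, which gives $D\le\dim E$, with equality when $C=E$.
Hence $\min\{\beta_nV_n,\dim E\}$ is an Akaike penalty for $\beta_n=(\log n)^2$.
In the linear case so is the constant $\dim E$.
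\end{proof}

\section{Discussion}\label{sec_disc}

We examine the range of the fixed-temperature equation, the consequences for standard models, and the limits of the results.

\subsection{On the Range of the Fixed-Temperature Equation}

Theorem~\ref{thm_1} decides when a diverging $\beta_n$ may be substituted into~\eqref{eq_g}.

\begin{prop}
Under FC, $\nu(\beta)$ and $g(\beta)$ converge to $\E[Q_1]$ as $\beta\to\infty$.
Assume also RC, and let $\beta_n=o(n^{1/4})$ be as in Theorem~\ref{thm_1}. Then
\begin{align}\label{eq_plug}
n\{\E[\hat G_n(\beta_n)]-L(w_0)\}=g(\beta_n)+o(1)
\end{align}
holds if and only if $\kappa_j=\infty$ for every $j\ge2$.
\end{prop}

\begin{proof}
Given $b_i\to\infty$, choose increasing $n_i$ with $\log\log n_i\ge ib_i$ and $|b_i\E[V_{n_i}(b_i)]/2-\nu(b_i)|<1/i$.
Along this sequence $Q=Q_1$, so Theorem~\ref{thm_1}(ii) gives $\nu(b_i)\to\E[Q_1]$.

Since $Q\ge Q_1$, equation~\eqref{eq_plug} is equivalent to $Q=Q_1$ almost surely.
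This holds when $\kappa_j=\infty$ for every $j\ge2$.
Suppose instead that $\kappa_j<\infty$ for some $j\ge2$, and take $s\in S_j\setminus S_1$.
All directions are unit vectors, so $Q_j-Q_1>\kappa_j$ at $y=Rs$ for large $R$.
The same inequality holds for $\xi$ with positive probability, and then $Q\ge\Phi>Q_1$.
\end{proof}

Both transitions occur in a network with one hidden unit.
Let $Y=a\tanh(b^{\top}x)+\epsilon$, where $\epsilon$ is standard normal in $\R^M$.
Let $a\in\R^M$ and $b\in\R^N$ have uniform priors on the unit balls.
Suppose that the input has a density of bounded support and that the true regression function is zero.
Conditions FC and RC hold as in the proof of Proposition~\ref{prop_nn}.

In polar coordinates, $\sqrt{2K}$ is $|a||b|$ times a positive analytic function, and the prior density is proportional to $|a|^{M-1}|b|^{N-1}$.
The boundary $|b|=0$ gives only directions that are linear in $x$.
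The other directions come from $|a|=0$, $b\ne0$, and have the pair $(M/2,1)$.
There are three cases.
\begin{itemize}
\item If $M<N$, then $J=1$, and every diverging $\beta_n$ behaves like maximum likelihood.
\item If $M=N$, the linear directions have the pair $(N/2,2)$, and $\kappa_2=\lim(\log\log n)/\beta_n$.
\item If $M>N$, the linear directions have the pair $(N/2,1)$, and $\kappa_2=\lim(M-N)(\log n)/(2\beta_n)$.
\end{itemize}
In the last two cases, a posterior with slowly diverging $\beta_n$ has the losses of a rank-one linear regression.
Its expected generalization error is strictly smaller than that of maximum likelihood.

\subsection{Neural Networks and Reduced Rank Regression}

\begin{prop}\label{prop_nn}
Consider regression with standard normal noise and an input density of bounded support.
Let the prior be uniform on a cube centered at the origin.
\begin{enumerate}[(i)]
\item Let the regression function be $\sum_{i=1}^Ha_i\,\varsigma(b_i^\top x+c_i)$, where $\varsigma$ is real analytic on $\R$ and is not a polynomial.
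If $q$ is realized by a parameter with $a_H=0$, then maximum likelihood has no Akaike penalty at $q$, and $\Delta>0$.
\item Let the regression function be $BAx$ with inner dimension $H$.
Suppose that the products $BA$ fill a neighborhood of the true matrix among matrices of rank at most $H$.
Then (a)--(d) of Theorem~\ref{thm_2} hold, whatever the true rank.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\delta_w$ be the difference between the fitted and true regression functions, and let $\epsilon$ be the noise.
Then $f=-\epsilon^\top\delta_w+|\delta_w|^2/2$, so
\[
2K=\E_X|\delta_w|^2,\qquad\E_X[f^2]=2K+\E_X|\delta_w|^4/4 .
\]
By compactness, $\delta_w\to0$ uniformly on the support of the input as $K\to0$.
Hence FC and RC hold.

(i) Varying $a_H$ alone shows that $C$ contains $\epsilon\,\varsigma(b^\top x+c)$ for all small $(b,c)$.
The closed span of $C$ therefore contains the derivatives $\epsilon\,x_1^i\varsigma^{(i)}(0)$.
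Infinitely many of these are nonzero, and those are linearly independent.
Now apply Corollary~\ref{cor}(i).

(ii) Let $H_0$ be the true rank.
After whitening the input, $C$ is the orthogonal sum of a linear space and the set of matrices of rank at most $H-H_0$ in a complementary block.
Condition (d) is then the familiar absence of spurious minima in low-rank approximation~\cite{BH}.
Indeed, a local minimizer of less than the allowed rank has a residual orthogonal to all rank-one matrices, so the residual is zero.
A local minimizer of the allowed rank is a sum of singular components of the target.
If it omitted a singular value larger than one it retains, rotating the retained component toward the omitted one would reduce the distance.
\end{proof}

In case (i), the WAIC penalty with $\log n\ll\beta_n\ll n^{1/4}$ has the correct mean, while the mean of its limit law is too small by $\Delta$.
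Its variance therefore diverges.

In general the deficit can be almost the whole penalty.
Consider the normal model on $\R^N$ with identity covariance and mean
\[
\mu_l(w)=(w-l)\prod_{i\ne l}(w-i)^2,\qquad l=1,\dots,N,\quad w\in[0,N+1],
\]
and let the true mean be zero.
The cone $C$ is the union of the coordinate axes.
Hence $D=1$, whereas $2\E[Q]=\E[\max_{l\le N}\xi_l^2]\sim2\log N$ as $N\to\infty$.

\subsection{Applications and Limitations of the Main Theorem}

The penalty in Theorem~\ref{thm_2}(b) requires one posterior, for example at $\beta=(\log n)^2$.
It uses no knowledge of $q$, of the thresholds or of the cone.
When it fails to be an Akaike penalty, so does every other statistic, including those obtained from cross validation or the bootstrap.

The impossibility concerns Definition~\ref{def_pen}.
It does not exclude a penalty with a small nonzero bias, or one that is unbiased at the single distribution $q$, such as the constant $2\E[Q]$.
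We have not treated the weaker requirement of unbiasedness only under alternatives inside the model.
The model and the true distribution are fixed, and posterior averages are taken to be exact.
We do not claim that the restriction $\beta_n=o(n^{1/4})$ is sharp.

\section{Conclusion}\label{sec_conc}

We have described singular learning at all diverging inverse temperatures, and identified the limit of the WAIC penalty for $\beta_n=o(n^{1/4})$.
As a consequence, Akaike's bias correction extends to maximum likelihood in a singular model exactly when the limiting likelihood has no spurious local maxima.
Computing the directional thresholds and the deficit $\Delta$ for wide and deep networks remains open.

\end{document}
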